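\documentclass[draftcls,onecolumn,11pt]{IEEEtran}
\usepackage{amssymb,amsmath}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\tr}{\mathrm{tr}\,}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cE}{\mathcal{E}}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\begin{document}

\title{Large Deviation Exponents of the SINR at the LMMSE Estimator Output for an Arbitrary Bounded Variance Profile}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines the exponential decay rate of the outage probability of the Linear Minimum Mean Squared Error estimator, when the dimensions of the channel grow proportionally and the noise level is fixed. The channel has independent entries and an arbitrary bounded variance profile. The normalized entries of the interferers follow any centered proper complex law with finite variance. Up to an arbitrarily small shift of the threshold, the exponent is given by a deterministic variational formula in which a collective deviation of the interferers competes with collisions of signatures. \\
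When the entries of the desired user have lighter than Gaussian tails, the exponent of the upper tail of the SINR is obtained as well. It does not depend on the law of the interferers. Near the typical SINR, the outage formula reduces to a system of fixed point equations, which returns the variance of the known Central Limit Theorem when the fourth moment is finite. For Gaussian channels, both exponents are obtained for bounded correlation matrices that need not commute.
\end{abstract}

\begin{IEEEkeywords}
Large Deviations, LMMSE, MC-CDMA, MIMO, Outage Probability, Random Matrix Theory, Variance Profile.
\end{IEEEkeywords}

\section{Introduction}

Consider a receiver that observes a vector $\Sigma\mathbf{s}+\mathbf{n}\in\CC^N$. Here $\mathbf{s}$ holds the uncorrelated unit power symbols of users $0,\ldots,K$, and $\mathbf{n}$ is a white noise of variance $\rho>0$. Write $\Sigma=[y\ Y]$, where $y$ is the column of user $0$. The Linear Minimum Mean Squared Error (LMMSE) estimate of the symbol of this user has the Signal to Interference plus Noise Ratio (SINR)
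\[
\beta_K=y^*(YY^*+\rho I_N)^{-1}y .
\]
We study the variance profile model
\begin{equation}\label{model}
\Sigma=\Big(\frac{\sigma_{nk}}{\sqrt K}W_{nk}\Big)_{1\le n\le N,\ 0\le k\le K},
\end{equation}
in which the $W_{nk}$ are independent and the $\sigma_{nk}$ are deterministic.

For large $N$ and $K$, the SINR is close to a deterministic number $\overline\beta_K$. Kammoun, Kharouf, Hachem and Najim \cite{KKHN} proved a Central Limit Theorem (CLT) for $\sqrt K(\beta_K-\overline\beta_K)$. One of their aims was to evaluate the outage probability $\PP(\beta_K\le b)$. A CLT does this when $b$ is within $O(K^{-1/2})$ of $\overline\beta_K$. A reliable link, however, is designed with a fixed margin $\overline\beta_K-b$. The outage probability is then exponentially small, and the CLT does not give its exponent.

This paper computes that exponent, at every threshold and every load, with a second moment assumption and no regularity of the profile. Informally, Theorem \ref{th-main} states that on the exponential scale
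\begin{equation}\label{informal}
\PP(\beta_K\le b)\ \approx\ \max_{u,\,a}\ e^{-K\Gamma(u)}\,
\PP\big(\|a\|^2+(y-Ya)^*T(u)(y-Ya)\le b\big).
\end{equation}
Here $T(u)$ is the deterministic approximation of the resolvent in which interferer $k$ is given an arbitrary effective weight $u_k$, and $\Gamma(u)$ is an explicit cost. The vector $a$ accounts for a resemblance between $y$ and a combination of a few interfering columns. The probability on the right concerns a sum of $N$ independent variables. For the upper tail of $\beta_K$, under a tail condition on $y$, a similar formula holds with $a=0$.

\subsection*{Applicative contexts.}
As explained in \cite{KKHN}, model \eqref{model} covers CDMA on flat channels and MC-CDMA on frequency selective channels, where the entries are usually not Gaussian. It also covers Rayleigh MIMO channels whose correlation matrices share their eigenvectors. Theorem \ref{th-gauss} treats Rayleigh channels without this restriction.

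\subsection*{About the literature.}
First order results go back to \cite{TH,VS}; we use the version of \cite{HLN}. The CLT was obtained in \cite{TZ,PGZ} for particular profiles and in \cite{KKHN} in general.

The tail results that we know of concern Gaussian matrices. For uncorrelated antennas, the exact law is given in \cite{GSC} and its tails are studied in \cite{Mou}. The closest work is that of Moustakas and Kazakopoulos \cite{MK}, who give a saddle point approximation for a fixed number of distinct correlation matrices. They integrate out the Gaussian vector $y$, which turns the moment generating function into an expected ratio of determinants. Some asymptotic properties of this ratio are assumed there. The reduction is not available for signatures drawn from a constellation. The SINR is also the minimum of a ridge regression loss, whose large deviations are computed for Gaussian designs by the replica method in \cite{BCCV}. We know of no earlier determination of either exponent for non-Gaussian entries with a variance profile.

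\subsection*{Principle of the approach.}
We write $e^{\mp K\theta\beta_K}$ as a Gaussian integral multiplied by a determinant, and we show that the determinant can be treated as a constant. This follows the spirit of the tilting by spherical integrals of Guionnet and Husson \cite{GH}. The exponents need not be convex, so a Laplace transform does not determine them. We therefore borrow two ideas from the works of Cook, Ducatez and Guionnet \cite{CDG} and of Ducatez, Guionnet and Husson \cite{DGH} on the largest eigenvalue. The integral is restricted according to a coarse description of the optimal vector, and the tilt is located by continuity.

Those works assume sub-Gaussian entries, and a constant or asymptotically piecewise continuous profile. Here the lack of moments is handled by martingale estimates, and the lack of structure by Maurey's sampling argument \cite{Pis}.

\subsection*{Paper organization.}
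Section \ref{sec-first} introduces the assumptions and the cost $\Gamma$. The results are stated in Section \ref{sec-main} and illustrated in Section \ref{sec-ex}. Section \ref{sec-proof} proves the main theorem. The remaining proofs are in the Appendix.

\subsection*{Notations.}
The symbol $\|\cdot\|$ denotes the Euclidean or the spectral norm. For a vector $v$ we put $|v|_1=K^{-1}\sum_i|v_i|$. For a complex vector $\xi$ we put $[\xi]=(K|\xi_j|^2)_j$, and $\xi_{\cL}$ is $\xi$ with its coordinates outside $\cL$ set to zero. For a vector $u$ with positive coordinates,
\[
H(u)=\frac1K\sum_j(u_j-1-\log u_j)\ \ge\ 0 .
\]
All limits are taken as $K\to\infty$, with $N/K$ bounded away from $0$ and $\infty$ and with $\rho$ fixed. Positive constants $c,C$ do not depend on $K$. Terms $o(\cdot)$ are uniform in the indices and in the parameters that range over the stated sets.

\section{First Order Results: A Variational Form of the Deterministic Approximation}\label{sec-first}

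We use the following assumptions.

\paragraph*{{\bf A1}} The variables $W_{nk}$ are independent. For $k\ge1$ they are copies of a complex variable $W$ with $\EE W=\EE W^2=0$ and $\EE|W|^2=1$. For $k=0$ they are copies of a variable $W_0$ with $\EE|W_0|^2=1$.

\paragraph*{{\bf A2}} The numbers $\sigma_{nk}=\sigma_{nk}(K)$ lie in a fixed interval $[0,\sigma_{\max}]$.

\paragraph*{{\bf A3} (for the upper tail only)} $\EE e^{\lambda|W_0|^2}<\infty$ for every $\lambda>0$.

\medskip
The model of \cite{KKHN} is the case where $W_0$ has the law of $W$. The choice $W_0=1$ gives a deterministic vector $y$.

Let $S$ be the $N\times K$ matrix $(\sigma_{nk}^2/K)_{n,k\ge1}$. For $u\in(0,\infty)^K$, define
\[
t_n(u)=\frac1{\rho+(Su)_n},\qquad T(u)=\diag(t_n(u);\ 1\le n\le N),
\]
and
\begin{equation}\label{defU}
U(u)=H(u)-\frac1K\log\det(\rho T(u)),\qquad V=\inf U,\qquad \Gamma(u)=U(u)-V .
\end{equation}
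Note that $U\ge H$ and $0\le V\le U(\mathbf 1)\le C$. A bound on $H(u)$ gives a bound on $|u|_1$. As a function of $(\log u_k)_k$, $U$ is strictly convex and coercive. Its minimizer $\bar u$ is therefore the only positive solution of
\begin{equation}\label{canon}
\frac1{u_k}=1+\frac1K\sum_{n=1}^N\sigma_{nk}^2t_n(u),\qquad 1\le k\le K .
\end{equation}
This is the usual system of the first order theory. We need the following result of \cite{HLN}, in the form recalled in \cite[Theorem 1]{KKHN}.

\begin{theorem}\label{th-first}
Assume {\bf A1}, {\bf A2} and $\EE|W|^8<\infty$. For all sequences of deterministic diagonal matrices $B,\widetilde B$ with bounded norms, almost surely,
\begin{align*}
K^{-1}\tr B\big((YY^*+\rho I)^{-1}-T(\bar u)\big)&\to0,\\
K^{-1}\tr\widetilde B\big((Y^*Y+\rho I)^{-1}-\rho^{-1}\diag(\bar u)\big)&\to0 .
\end{align*}
\end{theorem}

The deterministic approximation of the SINR is $\overline\beta_K=K^{-1}\sum_n\sigma_{n0}^2t_n(\bar u)$.

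\section{Exponential Order Results: The Tails of the SINR}\label{sec-main}

\subsection{The general formula}

The quantities of interest are
\[
\cE_K^-(b)=-\frac1K\log\PP(\beta_K\le b),\qquad \cE_K^+(b)=-\frac1K\log\PP(\beta_K\ge b).
\]
Let $\cU=(0,\sqrt K\,]^K$. For $a\in\CC^K$, put $r_n(a)=\sigma_{n0}W_{n0}-\sum_{k\ge1}\sigma_{nk}W_{nk}a_k$. Define
\begin{align}
J_K^-(b)&=\inf_{u\in\cU,\ a\in\CC^K}\ \sup_{\theta\ge0}
\Big\{\Gamma(u)+\theta(\|a\|^2-b)-\frac1K\sum_{n=1}^N\log\EE e^{-\theta t_n(u)|r_n(a)|^2}\Big\},\label{Jminus}\\
J_K^+(b)&=\inf_{u\in\cU}\ \sup_{\theta\ge0}
\Big\{\Gamma(u)+\theta b-\frac1K\sum_{n=1}^N\log\EE e^{\theta t_n(u)\sigma_{n0}^2|W_0|^2}\Big\}.\label{Jplus}
\end{align}
Like $\overline\beta_K$, these numbers depend on $K$ and need not converge. Our main result is the following.

\begin{theorem}\label{th-main}
Assume {\bf A1} and {\bf A2}, and fix $b,\varepsilon,M>0$.
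\begin{enumerate}
\item For all large $K$,
\begin{equation}\label{main-}
\min\{J_K^-(b+\varepsilon),M\}-\varepsilon\ \le\ \min\{\cE_K^-(b),M\}\ \le\ J_K^-(b-\varepsilon)+\varepsilon .
\end{equation}
\item If {\bf A3} also holds, then for all large $K$,
\begin{equation}\label{main+}
\min\{J_K^+(b-\varepsilon),M\}-\varepsilon\ \le\ \min\{\cE_K^+(b),M\}\ \le\ J_K^+(b+\varepsilon)+\varepsilon .
\end{equation}
\end{enumerate}
\end{theorem}

The parameters $\varepsilon$ and $M$ allow for degenerate models. For instance, if $Y=0$ and $|W_0|=1$, the exponents jump from $0$ to $\infty$. For the outage probability, both parameters can be removed when the desired signature is bounded and every coordinate sees some interference.

\begin{corollary}\label{cor}
Assume {\bf A1} and {\bf A2}. Assume that $W_0$ is bounded and that $\liminf_K\min_nK^{-1}\sum_{k\ge1}\sigma_{nk}^2>0$. Then for every $b>0$ the sequence $J_K^-(b)$ is bounded, and
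\[
\PP(\beta_K\le b)=\exp\big(-KJ_K^-(b)+o(K)\big).
\]
\end{corollary}

\begin{remark}{\em (On the role of the law of the interferers)}
The law of $W$ does not appear in \eqref{Jplus}. It enters \eqref{Jminus} only through $a$, and Section \ref{sec-ex} shows that $a$ cannot be dropped. The bound on $u_k$ in $\cU$ ensures that the part described by $u$ is shared among many users, so that it is asymptotically Gaussian.
\end{remark}

\subsection{The exponent near the typical value}

For moderate margins, collisions play no role and \eqref{Jminus} can be solved. Let $\ell(\lambda)=-\log\EE e^{-\lambda|W_0|^2}$.

\begin{theorem}\label{th-window}
Assume {\bf A1} and {\bf A2}. There is $\theta_0>0$, independent of $K$, with the following properties.
\begin{enumerate}
\item For $0\le\theta\le\theta_0$, the system
\begin{equation}\label{tilted}
\frac1{u_k}=1+\frac1K\sum_{n=1}^N\sigma_{nk}^2t_n(u)\big(1-\lambda_n\ell'(\lambda_n)\big),\qquad \lambda_n=\theta\sigma_{n0}^2t_n(u),
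\end{equation}
has a unique solution in $(0,\infty)^K$. With $b_K(\theta)=K^{-1}\sum_n\sigma_{n0}^2t_n(u)\ell'(\lambda_n)$,
\[
J_K^-(b_K(\theta))=\Gamma(u)-\theta b_K(\theta)+\frac1K\sum_{n=1}^N\ell(\lambda_n).
\]
\item The function $b_K$ is continuous and nonincreasing, and $b_K(0)=\overline\beta_K$. Moreover $\overline\beta_K-b_K(\theta_0)\ge c\kappa^2$, where $\kappa=K^{-2}\sum_{n,k\ge1}\sigma_{n0}^2\sigma_{nk}^2$.
\item If $\EE|W_0|^4<\infty$, then
\begin{equation}\label{variance}
-b_K'(0)=\frac1K\mathbf g^\T\Omega^{-1}\mathbf g+(\EE|W_0|^4-1)\frac1K\sum_{n=1}^N\sigma_{n0}^4t_n(\bar u)^2,
\end{equation}
where $\mathbf g_k=K^{-1}\sum_n\sigma_{n0}^2\sigma_{nk}^2t_n(\bar u)^2$ and $\Omega=\diag(\bar u)^{-2}-S^\T T(\bar u)^2S$.
\end{enumerate}
\end{theorem}

\begin{remark}{\em (Link with the CLT)}
The matrix $\Omega$ is the Hessian of $K\Gamma$ at its minimum. In the notation of \cite[Theorem 3]{KKHN} it equals $\boldsymbol\Delta(\mathbf I-\mathbf A)$. Hence \eqref{variance} is the variance $\Theta_K^2$ of that theorem.
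\end{remark}

\begin{remark}{\em (On constant modulus signatures)}\label{rem-psk}
It is observed in \cite{KKHN} that constant modulus entries minimize $\Theta_K^2$. Taking $a=0$ and using $\ell(\lambda)\le\lambda$, we get for all laws
\[
J_K^-(b)\le\inf\Big\{\Gamma(u):\ u\in\cU,\ K^{-1}\textstyle\sum_n\sigma_{n0}^2t_n(u)\le b\Big\}.
\]
By Theorem \ref{th-window}, equality holds on $[b_K(\theta_0),\overline\beta_K]$ when $|W_0|=1$. On this interval, such signatures therefore maximize the outage exponent.
\end{remark}

\subsection{Gaussian channels with arbitrary correlations}

In this subsection the columns of $\Sigma$ are independent, and column $k$ has law $\CN(0,R_k/K)$ with $\|R_k\|\le\sigma_{\max}^2$. Put
\[
R(u)=\frac1K\sum_{k=1}^Ku_kR_k,\qquad T(u)=(\rho I+R(u))^{-1},
\]
and define $U$, $V$ and $\Gamma$ by \eqref{defU}.

\begin{theorem}\label{th-gauss}
In this Gaussian model, \eqref{main-} and \eqref{main+} hold for all $b,\varepsilon,M>0$ and all large $K$, with
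\[
J_K^\pm(b)=\inf_{u\in(0,\infty)^K}\ \sup_{\theta\ge0}\Big\{\Gamma(u)\pm\theta b+\frac1K\log\det\big(I\mp\theta R_0T(u)\big)\Big\}.
\]
In $J_K^+$, the supremum is over those $\theta$ for which all eigenvalues of $\theta R_0T(u)$ are less than one.
\end{theorem}

\section{Illustrations}\label{sec-ex}

\subsection{The separable case}
If $\sigma_{nk}^2=d_n\tilde d_k$, system \eqref{tilted} reduces to two scalar equations. Its solution is $u_k=(1+\tilde d_k\delta)^{-1}$, $t_n=(\rho+d_nx)^{-1}$, where
\[
x=\frac1K\sum_{k=1}^K\frac{\tilde d_k}{1+\tilde d_k\delta},\qquad
\delta=\frac1K\sum_{n=1}^Nd_nt_n\big(1-\lambda_n\ell'(\lambda_n)\big),\qquad \lambda_n=\theta\tilde d_0d_nt_n .
\]
For PSK signatures, $\ell'=1$.

\subsection{The equal power case}
Let $\sigma_{nk}=1$ and $N/K=\nu$, and put $\psi(x)=x-\log x+\nu\log(\rho+x)$. By convexity of $H$, only constant vectors $u$ matter. If $|W_0|=1$, then for every law of the interferers,
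\begin{equation}\label{flat}
J_K^+(b)=\psi(\nu/b-\rho)-\min\psi,\qquad \overline\beta_K\le b<\nu/\rho .
\end{equation}
For $0<b\le\overline\beta_K$ and large $K$, the same expression is the value of \eqref{Jminus} restricted to $a=0$. By Theorem \ref{th-window}, it equals $J_K^-(b)$ near $\overline\beta_K$.

It does not equal $J_K^-(b)$ everywhere. Take QPSK signatures, $\nu>1$ and $b\ge1$. The choice $u=\bar u$, $a=(1,0,\ldots,0)^\T$ describes two identical signatures and gives $J_K^-(b)\le\nu\log4$ for every $\rho$. On the other hand, $\min\psi\le\psi(\rho)$ shows that the expression in \eqref{flat} is at least $(\nu-1)\log(1/\rho)-O(1)$ as $\rho\to0$.

For Gaussian signatures and $b\le\overline\beta_K$, the formula of Theorem \ref{th-gauss} has the saddle point $u=(1+b)^{-1}$, $\theta=\nu/b-\rho-u$. It gives $J_K^-(b)=\chi(b)-\min\chi$ with $\chi(b)=\rho b-\nu\log b+\log(1+b)$, in agreement with \cite[Corollary 2]{MK}. When $\nu>1$, this tends to infinity as $\rho\to0$. Thus QPSK signatures, which are optimal for moderate margins by Remark \ref{rem-psk}, are worse than Gaussian ones at a fixed threshold $b\ge1$ when $\nu>1$ and the noise is small.

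\section{Proof of Theorem \ref{th-main}}\label{sec-proof}

\subsection{Preliminaries}

Both tails of $\beta_K$ come from the lower tail of a least squares problem. For an $m\times p$ matrix $X$ with rows $X_i$, and for $h\in\CC^p$ and $z\in\CC^m$, put
\[
\Psi=\min_{x\in\CC^p}\big\{\|x-h\|^2+\rho^{-1}\|z-Xx\|^2\big\},\qquad D=\det(I+\rho^{-1}X^*X)\ge1 .
\]
We have $\Psi=(z-Xh)^*(XX^*+\rho I)^{-1}(z-Xh)$. We work in the two following settings, which also define $S_X$ and $\bar s$:
\[
\begin{array}{lllll}
(-)&(X,h,z)=(Y,0,y),&\Psi=\beta_K,&S_X=S,&\bar s=\bar u,\\
(+)&(X,h,z)=(Y^*,y,0),&\Psi=\|y\|^2-\rho\beta_K,&S_X=S^\T,&\bar s=(\rho t_n(\bar u))_n .
\end{array}
\]
In both, the pairs $(z_i,X_i)$ are independent, and they are independent of $h$.

For $\theta\ge0$, let $\gamma_\theta=\CN(\sqrt\theta h,I/K)$. Completing the square gives
\begin{equation}\label{gauss}
\int e^{-K\|\sqrt\theta z-X\xi\|^2/\rho}\,\gamma_\theta(d\xi)=\frac{e^{-K\theta\Psi}}{D}.
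\end{equation}
After normalization, the measure in this integral is
\begin{equation}\label{gibbs}
\CN\big(\sqrt\theta x,\ K^{-1}(I+\rho^{-1}X^*X)^{-1}\big),
\end{equation}
where $x$ is the minimizer in $\Psi$.

Put $r_i(a)=\sqrt K(z_i-X_ia)$, which agrees with our earlier notation in setting $(-)$. For $v\ge0$, define
\[
\varphi_i(\theta,v,a)=\log\Big(1+\frac v\rho\Big)-\log\EE\exp\Big(-\frac{\theta|r_i(a)|^2}{\rho+v}\Big).
\]
This function arises from the identity
\begin{equation}\label{scalar}
\EE e^{-|w+G|^2/\rho}=\frac\rho{\rho+v}\,e^{-|w|^2/(\rho+v)},\qquad G\sim\CN(0,v),\quad w\in\CC .
\end{equation}
The right side of \eqref{scalar} is Lipschitz in $v$, uniformly in $w$. Also, $\lambda\mapsto-\log\EE e^{-\lambda|r_i(a)|^2}$ is concave and nondecreasing, with slope at most $\EE|r_i(a)|^2$. Hence, for $\|a\|\le C$ and all $\theta\ge0$,
\begin{equation}\label{lip}
\text{the second term of $\varphi_i$ is nonnegative and $C\theta$-Lipschitz in $v$.}
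\end{equation}

The first lemma collects classical facts.

\begin{lemma}\label{lm-sums}
Let $W_1,W_2,\ldots$ be independent copies of $W$, and let $\alpha$ be a deterministic vector.
\begin{enumerate}
\item The variables $|\sum\alpha_jW_j|^2$ with $\|\alpha\|\le1$ are uniformly integrable.
\item If $\|\alpha\|\le C$ and $\|\alpha\|_\infty\to0$, the bounded Lipschitz distance between the law of $\sum\alpha_jW_j$ and $\CN(0,\|\alpha\|^2)$ tends to zero.
\item If $\sum|\alpha_j|\le C$ and $\|\alpha\|_\infty\to0$, then $\EE|\sum\alpha_j(|W_j|^2-1)|\to0$.
\item $\max_i\sup_{\|A\|\le1}\EE|X_iAX_i^*-\EE X_iAX_i^*|\to0$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
For 1), split $W$ into a bounded centered part and a centered part with small variance. The first sum has a bounded fourth moment, and the second has a small variance. Item 2) is Lindeberg's theorem; it uses $\EE W^2=0$. Item 3) follows by truncation and Chebyshev's inequality. In 4), the diagonal terms are covered by 3), and the sum of the other terms has variance $O(1/K)$.
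\end{IEEEproof}

A single huge entry can inflate $D$, so we discard rows that are too long. By Lemma \ref{lm-sums}, there is $C_0$ such that $\max_i\PP(\|X_i\|^2>C_0)\to0$. Put
\[
(z_i^\circ,X_i^\circ)=(z_i,X_i)\,\mathbf 1\{\|X_i\|^2\le C_0\},
\]
and define $\Psi^\circ$ and $D^\circ$ accordingly. Then $\Psi^\circ\le\Psi$ and $D^\circ\le D$. The next lemma is proved in Appendix \ref{app-rigid}.

\begin{lemma}\label{lm-rigid}
There are events $\cG$, depending only on $X$, such that $K^{-1}\log\PP(\cG^c)\to-\infty$ and, uniformly on $\cG$,
\[
\frac1K\log D^\circ=V+o(1),\qquad
\frac1K\sum_j\Big|\big[(I+\rho^{-1}X^{\circ*}X^\circ)^{-1}\big]_{jj}-\bar s_j\Big|=o(1).
\]
\end{lemma}

We also need two elementary facts.

\begin{lemma}\label{lm-exp}
Let $\mathbf e$ be a vector of independent exponential variables with mean one. Let $A$ be an event of positive probability, and $u=\EE[\mathbf e\,|\,A]$. Then $\PP(A)\le e^{-KH(u)}$.
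\end{lemma}

\begin{IEEEproof}
With $\lambda_j=1-1/u_j$, Jensen's inequality gives $\PP(A)e^{\sum\lambda_ju_j}\le\EE e^{\sum\lambda_j\mathbf e_j}=\prod u_j$.
\end{IEEEproof}

\begin{lemma}\label{lm-tilt}
Let $g(\theta,\theta')$ be concave and differentiable in $\theta\ge0$, with $g(0,\theta')=0$. Assume that $\theta\mapsto\partial_1g(\theta,\theta)$ is continuous. For all $M,\eta>0$, there is $\theta_*\in[0,M/\eta]$ such that
\[
g(\theta_*,\theta_*)\ge\min\Big\{M,\ \sup_{\theta\ge0}\big(g(\theta,\theta_*)-\eta\theta\big)\Big\}.
\]
\end{lemma}

\begin{IEEEproof}
If $\partial_1g(\theta,\theta)>\eta$ on $[0,M/\eta]$, take $\theta_*=M/\eta$. Concavity then gives $g(\theta_*,\theta_*)\ge M$. Otherwise, let $\theta_*$ be the first point where $\partial_1g(\theta,\theta)\le\eta$. Either $\theta_*=0$ or equality holds there. In both cases $\theta_*$ maximizes the concave function $\theta\mapsto g(\theta,\theta_*)-\eta\theta$.
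\end{IEEEproof}

The proof has four steps. Step 1 bounds the lower tail of $\Psi$ from below, and Step 2 deduces the right inequalities in \eqref{main-} and \eqref{main+}. Step 3 restricts the integral \eqref{gauss} to deterministic sets, and Step 4 deduces the left inequalities.

\subsection{Lower bounds on the probabilities}

\paragraph*{Step 1: A change of measure}
In this step $h$ is deterministic. In setting $(+)$, this means that we condition on $y$.

\begin{proposition}\label{prop-low}
Fix $M,\varepsilon>0$ and put $\theta_1=4(M+1)/\varepsilon$. Let $\|h\|,\|a\|,|\tau|\le C$ and $s\in(0,\sqrt K\,]^p$. Define
\[
F(\theta)=H(s)-V+\theta(\|a-h\|^2-\tau)+\frac1K\sum_i\varphi_i\big(\theta,(S_Xs)_i,a\big).
\]
If $F_*=\max_{[0,\theta_1]}F\le M$, then $\PP(\Psi\le\tau+\varepsilon)\ge e^{-KF_*-o(K)}$.
\end{proposition}

\begin{IEEEproof}
From $F(0)\le M$ we get $|s|_1\le C$. For $\theta\in[0,\theta_1]$, define a law $\mathbb Q_\theta$ as follows. First draw $\xi=\sqrt\theta a+\zeta$ with $\zeta\sim\CN(0,\diag(s)/K)$, and call $\pi_\theta$ the law of $\xi$. Given $\xi$, draw the pairs $(z_i,X_i)$ independently, with densities
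\[
q_i^\xi=\frac{e^{-K|\sqrt\theta z_i-X_i\xi|^2/\rho}}{Z_i(\xi)},\qquad Z_i(\xi)=\EE e^{-K|\sqrt\theta z_i-X_i\xi|^2/\rho},
\]
with respect to their original laws.

The covariance of $\zeta$ has bounded trace and norm at most $K^{-1/2}$. Hence $\xi$ lies in a fixed ball with probability $1-o(1)$. The function $Z_i$ is $C$-Lipschitz. On any fixed ball, Jensen's inequality gives $Z_i\ge c$, so that
\begin{equation}\label{dens}
q_i^\xi\le C,\qquad \EE|q_i^\xi-q_i^{\xi'}|\le C\|\xi-\xi'\| .
\end{equation}

\emph{(a) The cost of $\mathbb Q_\theta$.} By Chebyshev's inequality, in $\pi_\theta$-probability,
\begin{align*}
\frac1K\log\frac{d\pi_\theta}{d\gamma_\theta}
&=\|\sqrt\theta(a-h)+\zeta\|^2-\sum_j\frac{|\zeta_j|^2}{s_j}-\frac1K\sum_j\log s_j\\
&=H(s)+\theta\|a-h\|^2+o(1).
\end{align*}
To compute the mean of $Z_i(\xi)$, integrate over $\zeta$ first and apply \eqref{scalar} with $v=\sum_j|X_{ij}|^2s_j$. By Lemma \ref{lm-sums}--3), this $v$ is within $o(1)$ of $(S_Xs)_i$ in $L^1$. The mean is therefore $\exp(-\varphi_i(\theta,(S_Xs)_i,a))+o(1)$. The variance of $Z_i(\xi)$ is $O(K^{-1/2})$ by the Gaussian Poincar\'e inequality. Thus, in probability,
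\[
\frac1K\sum_i\log Z_i(\xi)=-\frac1K\sum_i\varphi_i\big(\theta,(S_Xs)_i,a\big)+o(1).
\]

Let $E$ be an event depending on $(z,X)$ with $\mathbb Q_\theta(E)\ge1/2$. By \eqref{gauss} and the two estimates above,
\[
\EE\Big[\mathbf 1_E\frac{e^{-K\theta\Psi}}D\Big]
=\int\mathbb Q_\theta(E\,|\,\xi)\prod_iZ_i(\xi)\,\gamma_\theta(d\xi)
\ge e^{-K(F(\theta)+V+\theta\tau)-o(K)} .
\]
Suppose that $\theta\Psi\ge\theta(\tau+\eta)$ on $E$, for some $\eta\ge0$. Since $D\ge D^\circ\ge1$, the left side is at most $e^{-K\theta(\tau+\eta)}(e^{-KV+o(K)}\PP(E)+\PP(\cG^c))$. The term $\PP(\cG^c)$ is negligible because $F(\theta)+V\le C$. Therefore
\begin{equation}\label{cost}
\PP(E)\ge e^{-K(F(\theta)-\theta\eta)-o(K)} .
\end{equation}

\emph{(b) Concentration under $\mathbb Q_\theta$.} Let $f=\min\{\Psi,\tau+2\varepsilon\}$, and let $\mu(\theta)$ be its mean under $\mathbb Q_\theta$. We show that $f-\mu(\theta)\to0$ in $\mathbb Q_\theta$-probability, uniformly in $\theta$.

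Let $\Psi^{(i)}$, $x^{(i)}$ and $f^{(i)}$ be the minimum, the minimizer and the truncated minimum when row $i$ is deleted. Using $x^{(i)}$ as a trial vector, we get
\[
0\le d_i:=K(f-f^{(i)})\le\rho^{-1}|r_i(x^{(i)})|^2\,\mathbf 1\{\Psi^{(i)}\le\tau+2\varepsilon\}.
\]
The vector $x^{(i)}$ does not depend on row $i$, and it is bounded on the event in the indicator. By Lemma \ref{lm-sums}--1), for any values of the other rows, the mean of $d_i\mathbf 1\{d_i>L\}$ over row $i$ is at most $\omega(L)$, where $\omega(L)\to0$ as $L\to\infty$. By \eqref{dens}, the same holds with $C\omega(L)$ under the density $q_i^\xi$.

Fix $\xi$ in a ball, and let $\bar f(\xi)$ be the conditional mean of $f$. Expose the rows one at a time. The $i$th martingale difference of $f$ equals the $i$th martingale difference of $d_i/K$. Splitting $d_i$ at level $L$ gives
\[
\EE_{\mathbb Q_\theta}\big[\,|f-\bar f(\xi)|\ \big|\ \xi\,\big]\le CLK^{-1/2}+C\omega(L).
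\]
Next, replace the densities $q_i^\xi$ by $q_i^{\xi'}$ one at a time. Only $d_i/K$ contributes to the $i$th change. By \eqref{dens},
\[
|\bar f(\xi)-\bar f(\xi')|\le CL\|\xi-\xi'\|+C\omega(L).
\]
So $\bar f$ is bounded and, on each ball, has a modulus of continuity independent of $K$ and $\theta$. By Gaussian isoperimetry, any neighborhood of fixed radius of a set of $\pi_\theta$-measure at least $1/4$ has measure $1-o(1)$. Apply this to the parts of the ball where $\bar f$ is at least, or at most, its median. It follows that $\bar f(\xi)-\mu(\theta)\to0$ in probability, which proves the claim.

\emph{(c) The choice of $\theta$.} For each $K$, the function $\mu$ is continuous by dominated convergence. If $\mu(\theta_1)>\tau+\varepsilon/2$, then (b) allows us to apply \eqref{cost} with $\theta=\theta_1$, $E=\{\Psi\ge\tau+\varepsilon/4\}$ and $\eta=\varepsilon/4$. This gives $\PP(E)\ge e^{K-o(K)}$, which is impossible for large $K$.

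Two cases remain. If $\mu(0)\le\tau+\varepsilon/2$, take $\theta=0$ and $E=\{\Psi\le\tau+\varepsilon\}$. Otherwise $\mu(\theta)=\tau+\varepsilon/2$ for some $\theta\le\theta_1$, and we take $E=\{\tau\le\Psi\le\tau+\varepsilon\}$. In both cases, \eqref{cost} with $\eta=0$ gives the result.
\end{IEEEproof}

\paragraph*{Step 2: The right inequalities in \eqref{main-} and \eqref{main+}}
For \eqref{main-}, we may assume $J_K^-(b-\varepsilon)<M$. Choose $(u,a)$ within $\varepsilon/2$ of this infimum. The supremum over $\theta$ is finite, so $\|a\|^2\le b$. In setting $(-)$, with $s=u$ and $\tau=b-\varepsilon$, the function $F$ is the expression in braces in \eqref{Jminus} at level $b-\varepsilon$. Proposition \ref{prop-low}, used with $M+\varepsilon$ in place of $M$, gives the inequality.

For \eqref{main+}, we may assume $J_K^+(b+\varepsilon)<M$. Choose $u$ within $\varepsilon/2$ of this infimum, and put
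\[
\Lambda(\theta)=\frac1K\log\EE e^{K\theta y^*T(u)y},\qquad I_0=\sup_{\theta\ge0}\{\theta(b+\varepsilon)-\Lambda(\theta)\}.
\]
We must show that $\cE_K^+(b)\le\Gamma(u)+I_0+o(1)$.

Let $\vartheta\ge0$ be the least number with $\Lambda'(\vartheta)\ge b+3\varepsilon/4$. It exists, and $\vartheta\le4I_0/\varepsilon$. Tilt the law of $y$ by $e^{K\vartheta y^*T(u)y}$. The $W_{n0}$ remain independent, and by {\bf A3} their moments of each order are uniformly bounded. With tilted probability $1-o(1)$, the logarithm of the density is therefore at most $K(I_0+o(1))$, and
\begin{equation}\label{goody}
y^*T(u)y\ge b+\varepsilon/2,\qquad\|y\|\le C,\qquad\|y\|_\infty\le K^{-1/4}.
\end{equation}
Hence \eqref{goody} has probability at least $e^{-KI_0-o(K)}$.

Fix such a vector $y$. In setting $(+)$, take
\[
s_n=\rho t_n(u),\qquad a_n=s_ny_n,\qquad\tau=\|y\|^2-\rho(b+\varepsilon/2).
\]
Put $v=S^\T(s+\theta[a])$. For bounded $\theta$, Lemma \ref{lm-sums}--2) and the inequality $\log x\le x-1$ give
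\[
\varphi_k\big(\theta,(S^\T s)_k,a\big)=\log(1+v_k/\rho)+o(1)\le u_k-1-\log u_k+u_kv_k/\rho+o(1).
\]
Sum over $k$ and use $(Su)_n/\rho=1/s_n-1$. This yields
\[
F(\theta)\le\Gamma(u)+\theta\Big(\sum_n(1-s_n)|y_n|^2-\tau\Big)+o(1)\le\Gamma(u)+o(1),
\]
where the last inequality comes from \eqref{goody}. Proposition \ref{prop-low}, with tolerance $\rho\varepsilon/2$, gives $\PP(\beta_K\ge b\,|\,y)\ge e^{-K\Gamma(u)-o(K)}$. Integrating over $y$ completes Step 2.

\subsection{Upper bounds on the probabilities}

\paragraph*{Step 3: Restriction of the Gaussian integral}
Let $x$ now be the minimizer in $\Psi^\circ$.

\begin{proposition}\label{prop-cover}
Fix $B,\theta_1>0$. The event $\cG\cap\{\|x\|^2\le B\}$ is a union of $e^{o(K)}$ nonempty events $\cC$. To each of them are attached a deterministic set $\cL$ with $|\cL|\le BK^{3/4}$, a vector $a$ supported on $\cL$ with $\|a\|^2\le B$, and a vector $w\in[0,C]^m$. Put $v^\theta=S_X\bar s+\theta w$. For a suitable sequence $\delta_K\to0$, let $A_\theta$ be the set of those $\xi$ for which
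\[
\|\xi\|\le C,\quad\|\xi_\cL-\sqrt\theta a\|\le\delta_K,\quad
\|[\xi_{\cL^c}]\|_\infty\le\sqrt K,\quad\big|S_X[\xi_{\cL^c}]-v^\theta\big|_1\le\delta_K .
\]
Then, for $0\le\theta\le\theta_1$,
\begin{align}
e^{-K(\theta\Psi^\circ+V)-o(K)}&\le\int_{A_\theta}e^{-K\|\sqrt\theta z^\circ-X^\circ\xi\|^2/\rho}\,\gamma_\theta(d\xi)&&\text{on }\cC,\label{quenched}\\
\EE e^{-K\|\sqrt\theta z^\circ-X^\circ\xi\|^2/\rho}&=\exp\Big(-\sum_i\varphi_i(\theta,v_i^\theta,a)+o(K)\Big)&&\text{for }\xi\in A_\theta.\label{annealed}
\end{align}
\end{proposition}

\begin{IEEEproof}
Let $\cL=\{j:[x]_j>K^{1/4}\}$. Choose $a$ in a $K^{-1}$-net of the ball of radius $\sqrt B$ of $\CC^\cL$, with $\|x_\cL-a\|\le K^{-1}$. There are $\exp(O(K^{3/4}\log K))$ possible pairs $(\cL,a)$.

The vector $S_X[x_{\cL^c}]$ is a convex combination of $0$ and of the $p$ columns of $BKS_X$, whose entries are bounded. Following Maurey, draw $\lceil\sqrt K\rceil$ of these $p+1$ vectors independently, according to the weights of the combination. Their average $w$ satisfies $\EE|w-S_X[x_{\cL^c}]|_1\le CK^{-1/4}$. Some value of $w$ therefore satisfies this bound, and there are at most $(p+1)^{\lceil\sqrt K\rceil}=e^{o(K)}$ values. Let $\cC$ be the part of $\cG\cap\{\|x\|^2\le B\}$ on which a given triple $(\cL,a,w)$ is related to $x$ in this way.

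Fix an outcome in $\cC$, and draw $\xi=\sqrt\theta x+\zeta$ from the measure \eqref{gibbs} built with $(z^\circ,X^\circ)$. The covariance of $\zeta$ is at most $I/K$. So, with probability $1-o(1)$, we have $\|\zeta\|\le C$, $\|\zeta_\cL\|=o(1)$ and $\|[\zeta]\|_\infty\le K^{1/4}$. The first three conditions defining $A_\theta$ follow.

Each coordinate of $S_X[\xi_{\cL^c}]$ is a quadratic form in $\xi$ with a bounded matrix, so its variance is $O(1/K)$. By Lemma \ref{lm-rigid}, its mean is the corresponding coordinate of $\theta S_X[x_{\cL^c}]+S_X\bar s$, up to $o(1)$. The fourth condition thus also holds with probability $1-o(1)$, provided $\delta_K$ decreases slowly enough. Hence $A_\theta$ carries at least half of the integral \eqref{gauss}. Since $D^\circ=e^{KV+o(K)}$ on $\cG$, we obtain \eqref{quenched}.

The expectation in \eqref{annealed} is a product over the rows, and each factor is at least $c$. It suffices to evaluate each factor up to $o(1)$. At this cost we may replace $(z_i^\circ,X_i^\circ)$ by $(z_i,X_i)$, and $\xi_\cL$ by $\sqrt\theta a$. The variable $\sqrt KX_i\xi_{\cL^c}$ is independent of $r_i(a)$. By Lemma \ref{lm-sums}--2), it may be replaced by a circular Gaussian variable of variance $(S_X[\xi_{\cL^c}])_i$. Now \eqref{scalar}, \eqref{lip} and the fourth condition give \eqref{annealed}.
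\end{IEEEproof}

\paragraph*{Step 4: The left inequalities in \eqref{main-} and \eqref{main+}}
Consider setting $(-)$. If $\beta_K\le b$, then $\|x\|^2\le\Psi^\circ\le b$. Apply Proposition \ref{prop-cover} with $B=b$ and $\theta_1=2M/\varepsilon$. Fix one event $\cC$, and put $P=\PP(\cC\cap\{\beta_K\le b\})$. Taking expectations in \eqref{quenched} and using \eqref{annealed}, we get
\[
P\,e^{-K(\theta b+V)}\le\gamma_\theta(A_\theta)\exp\Big(-\sum_n\varphi_n(\theta,v_n^\theta,a)+o(K)\Big).
\]
Since $h=0$, the coordinates of $[\xi]$ are independent exponential variables under $\gamma_\theta$. Let $u'$ be the conditional mean of $[\xi]$ given $A_\theta$. Let $u^\theta$ be equal to $u'$ outside $\cL$ and to $1$ on $\cL$. The definition of $A_\theta$ gives
\[
u^\theta\in\cU,\qquad|Su^\theta-v^\theta|_1=o(1),\qquad H(u')\ge H(u^\theta)+\theta\|a\|^2-o(1).
\]
For the last inequality, note that $\sum_{k\in\cL}u_k'=K\theta\|a\|^2+o(K)$, while $\sum_{k\in\cL}(1+\log u_k')\le C|\cL|\log K$. By Lemma \ref{lm-exp}, $\gamma_\theta(A_\theta)\le e^{-KH(u')}$. Therefore
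\begin{equation}\label{cell}
-\frac1K\log P\ge\Gamma(u^\theta)+g(\theta,\theta)-o(1),
\end{equation}
where
\[
g(\theta,\theta')=\theta(\|a\|^2-b)-\frac1K\sum_n\log\EE\exp\Big(-\frac{\theta|r_n(a)|^2}{\rho+v_n^{\theta'}}\Big).
\]

Take $\theta_*$ from Lemma \ref{lm-tilt} with $\eta=\varepsilon/2$. By \eqref{lip}, replacing $v^{\theta_*}$ by $Su^{\theta_*}$ changes $g(\theta,\theta_*)$ by at most $\theta\cdot o(1)$, for all $\theta\ge0$. For large $K$, it follows that
\[
\Gamma(u^{\theta_*})+\sup_{\theta\ge0}\big(g(\theta,\theta_*)-\varepsilon\theta/2\big)\ge J_K^-(b+\varepsilon).
\]
Since $\Gamma\ge0$, the right side of \eqref{cell} at $\theta_*$ is at least $\min\{M,J_K^-(b+\varepsilon)\}-o(1)$. Summing over the $e^{o(K)}$ events $\cC$ and adding $\PP(\cG^c)$ proves \eqref{main-}.

Consider now setting $(+)$. Here $x=(I+\rho^{-1}X^{\circ*}X^\circ)^{-1}y$, so $\|x\|\le\|y\|$. By {\bf A3}, there is $B$ with $\PP(\|y\|^2>B)\le e^{-KM}$. Apply Proposition \ref{prop-cover} with this $B$ and $\theta_1=M/(\rho\varepsilon)$. Fix $\cC$, and put $P=\PP(\cC\cap\{\beta_K\ge b\})$.

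Let $u_k^\theta=\rho/(\rho+v_k^\theta)\in(0,1]$. For $\xi\in A_\theta$,
\begin{align*}
\sum_k\varphi_k(\theta,v_k^\theta,a)&\ge\sum_k\log(1+v_k^\theta/\rho)
=KH(u^\theta)+\frac1\rho\sum_ku_k^\theta v_k^\theta\\
&=KH(u^\theta)+\frac1\rho\sum_{n\notin\cL}(Su^\theta)_n[\xi]_n+o(K).
\end{align*}
Multiply \eqref{quenched} by $e^{K\theta\|y\|^2}$, and note that $\|y\|^2-\Psi^\circ\ge\rho b$ when $\beta_K\ge b$. Take the expectation over $X$, using \eqref{annealed} and the last bound. Then extend the integral to all of $\CC^N$. It factorizes, and coordinate $n\notin\cL$ contributes
\[
e^{K\theta|y_n|^2}\int e^{-(Su^\theta)_n[\xi]_n/\rho}\,\gamma_\theta(d\xi)
=\rho t_n(u^\theta)\,e^{K\rho\theta t_n(u^\theta)|y_n|^2}.
\]
Coordinate $n\in\cL$ contributes $e^{K\theta|y_n|^2}$.

Finally, take the expectation over $y$. By {\bf A3}, both kinds of factors have expectations in $[c,C]$. Using the first kind for every $n$ thus changes the product by $e^{o(K)}$ only. We obtain \eqref{cell} again, now with
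\[
g(\theta,\theta')=\rho\theta b-\frac1K\sum_n\log\EE e^{\rho\theta t_n(u^{\theta'})\sigma_{n0}^2|W_0|^2}.
\]
Lemma \ref{lm-tilt} with $\eta=\rho\varepsilon$ gives $-K^{-1}\log P\ge\min\{M,J_K^+(b-\varepsilon)\}-o(1)$. Summing over $\cC$ and adding the probabilities of the two discarded events proves \eqref{main+}. This completes the proof of Theorem \ref{th-main}.

\appendix

\subsection{Proof of Lemma \ref{lm-rigid}}\label{app-rigid}

Let $B$ be a diagonal matrix of signs. Consider $\Phi_1=\log D^\circ$ and $\Phi_2=\rho\,\tr B(X^{\circ*}X^\circ+\rho I)^{-1}$.

We first prove concentration. Let $G$ be the matrix $(X^{\circ*}X^\circ+\rho I)^{-1}$ computed without row $i$. Restoring this row changes $\Phi_1$ and $\Phi_2$ respectively by
\[
\log(1+X_i^\circ GX_i^{\circ*})\qquad\text{and}\qquad-\rho\,\frac{X_i^\circ GBGX_i^{\circ*}}{1+X_i^\circ GX_i^{\circ*}} .
\]
These quantities are bounded by a constant. By Lemma \ref{lm-sums}--4) and $\PP(X_i^\circ\ne X_i)=o(1)$, their variances given the other rows are at most a deterministic number $\eta_K\to0$.

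For $\Phi\in\{\Phi_1,\Phi_2\}$, the martingale differences obtained by exposing the rows are thus bounded, with conditional variances at most $\eta_K$. For every fixed real $\lambda$,
\[
\EE e^{\lambda(\Phi-\EE\Phi)}\le\exp\big(m\lambda^2e^{C|\lambda|}\eta_K\big)=e^{o(K)} .
\]
As $\lambda$ is arbitrary, $K^{-1}\log\PP(|\Phi-\EE\Phi|>\delta K)\to-\infty$ for every $\delta>0$, uniformly in $B$.

We now identify the means. The variable $W$ can be approximated in $L^2$ by bounded variables satisfying {\bf A1}: truncate, center, and restore the covariance of the real and imaginary parts by a linear map. In Frobenius norm, the resolvents in Theorem \ref{th-first} are $\rho^{-3/2}$-Lipschitz functions of $Y$. The two limits of that theorem therefore hold in expectation under {\bf A1} and {\bf A2} alone. They are uniform in $B$, since they hold for every sequence. They remain true for the matrix $Y^\circ$ corresponding to $X^\circ$, because $Y-Y^\circ$ has expected rank $o(K)$. Hence $\EE\Phi_2=\sum_jB_{jj}\bar s_j+o(K)$.

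Let $\overline T_r$ be the matrix $T(\bar u)$ at noise level $r$. Then
\[
\Phi_1=\int_\rho^\infty\Big(\frac Nr-\tr(Y^\circ Y^{\circ*}+rI)^{-1}\Big)dr,\qquad
KV=\int_\rho^\infty\Big(\frac Nr-\tr\overline T_r\Big)dr .
\]
The second identity follows by differentiating $V=\min U$ with respect to the noise level, since $V$ vanishes at infinity. The expectations of both integrands lie in $[0,CK/r^2]$. Dominated convergence gives $\EE\Phi_1=KV+o(K)$.

A union bound over the $2^p$ matrices $B$ proves the lemma with any fixed $\delta>0$ in place of $o(1)$. It remains to let $\delta$ tend to zero slowly.

\subsection{Proof of Corollary \ref{cor}}

Let $b$ range over a compact subset of $(0,\infty)$. Take $a=0$, and a constant vector $u$ so large that $K^{-1}\sum_n\sigma_{n0}^2t_n(u)\le b$. By Jensen's inequality, $J_K^-(b)\le\Gamma(u)\le C$.

Let $(u,a)$ be nearly optimal for $J_K^-(b)$, so that $|u|_1\le C$. For a small $\eta>0$, put $u_k'=\min\{u_k+\eta,\sqrt K\}$ and $a'=(1-\eta^2)a$. Only $O(\sqrt K)$ coordinates reach the cap. The assumption on the rows then gives $t_n(u')\le t_n(u)/(1+c\eta)$ for large $K$. Also $\Gamma(u')\le\Gamma(u)+C\eta$.

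We have $r_n(a')=(1-\eta^2)r_n(a)+\eta^2\sigma_{n0}W_{n0}$, and $W_0$ is bounded. The inequality $|\alpha+\alpha'|^2\le(1+c\eta)|\alpha|^2+(1+1/(c\eta))|\alpha'|^2$ gives
\[
t_n(u')|r_n(a')|^2\le(1-\eta^2)\,t_n(u)|r_n(a)|^2+C\eta^3 .
\]
Inserting $(u',a')$ in \eqref{Jminus} and rescaling $\theta$, we obtain
\[
J_K^-\big((1-\eta^2)b+C\eta^3\big)\le J_K^-(b)+C\eta .
\]
The functions $J_K^-$ are nonincreasing, so they are equicontinuous for large $K$. The corollary follows from \eqref{main-}.

\subsection{Proof of Theorem \ref{th-window}}

Put $\Phi(\theta,u)=\Gamma(u)+K^{-1}\sum_n\ell(\theta\sigma_{n0}^2t_n(u))$.

\emph{Collisions do not help.} In \eqref{Jminus} with $b\le\overline\beta_K$, only vectors with $\|a\|^2\le\overline\beta_K\le C$ matter. Write $r_n(a)=A-Z$ with $A=\sigma_{n0}W_{n0}$. The variable $Z$ is centered and independent of $A$. On $[0,1]$, the second derivative of $s\mapsto e^{-\lambda|A-sZ|^2}$ is at most $4\lambda|Z|^2\min\{1,\lambda(|A|+|Z|)^2\}$. Taylor's formula and Lemma \ref{lm-sums}--1) give
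\[
\EE e^{-\lambda|A-Z|^2}\le\EE e^{-\lambda|A|^2}+\lambda\,\omega(\lambda)\|a\|^2,
\]
where $\omega(\lambda)\to0$ as $\lambda\to0$, uniformly in $K$, $n$ and $a$. Take $\lambda=\theta t_n(u)\le\theta/\rho$, take logarithms and sum over $n$. For small $\theta_0$ and $\theta\le\theta_0$, the total loss is at most $\theta\|a\|^2$. The expression in braces in \eqref{Jminus} is then at least $\Phi(\theta,u)-\theta b$, which is its value at $a=0$.

\emph{Convexity.} The function $\tau_n=\log(\rho+(Su)_n)$ is convex in $(\log u_k)_k$. Up to a constant, row $n$ contributes $\tau_n+\ell(\lambda)$ to $K\Phi$, with $\lambda=\theta\sigma_{n0}^2e^{-\tau_n}$. The first two derivatives of this term in $\tau_n$ are
\[
1-\lambda\ell'(\lambda)\qquad\text{and}\qquad\lambda\big(\ell'(\lambda)+\lambda\ell''(\lambda)\big).
\]
As $\lambda\to0$, we have $\ell'(\lambda)\to1$ and, by dominated convergence, $\lambda\ell''(\lambda)\to0$. Both derivatives are thus nonnegative if $\theta_0$ is small. Hence $\Phi(\theta,\cdot)$ is strictly convex and coercive in $(\log u_k)_k$.

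Its critical point equation is \eqref{tilted}. The unique solution $u(\theta)$ is continuous in $\theta$ and belongs to $(0,1]^K\subset\cU$. The function $\phi(\theta)=\min_u\Phi(\theta,u)$ is concave, and $\phi'=b_K$ by the envelope theorem. In particular, $b_K$ is continuous and nonincreasing, with $b_K(0)=\overline\beta_K$.

The concave function $\theta'\mapsto\Phi(\theta',u(\theta))-\theta'b_K(\theta)$ has zero derivative at $\theta$. So $(u(\theta),0)$ and $\theta$ form a saddle point of \eqref{Jminus} at level $b_K(\theta)$. This proves 1).

\emph{Length of the interval.} For $0\le\eta\le1$, we have $\Gamma(\bar u+\eta\mathbf 1)\le C\eta^2$, since $\bar u$ is a minimum and $\bar u_k\ge c$. Also $t_n(\bar u+\eta\mathbf 1)\le t_n(\bar u)-c\eta(S\mathbf 1)_n$. Using $\phi(0)=0$, the concavity of $\phi$ and $\ell(\lambda)\le\lambda$, we get
\[
\theta_0b_K(\theta_0)\le\phi(\theta_0)\le C\eta^2+\theta_0(\overline\beta_K-c\eta\kappa).
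\]
Taking for $\eta$ a small multiple of $\theta_0\kappa$ proves 2).

\emph{The variance.} If $\EE|W_0|^4<\infty$, then $\Phi$ is twice continuously differentiable up to $\theta=0$. At $(0,\bar u)$,
\[
\Phi_{uu}=\frac\Omega K,\qquad\Phi_{\theta u}=-\frac{\mathbf g}K,\qquad
\Phi_{\theta\theta}=-(\EE|W_0|^4-1)\frac1K\sum_n\sigma_{n0}^4t_n(\bar u)^2 .
\]
Since $\bar u$ is a critical point, $\Omega$ is congruent to the Hessian in logarithmic coordinates, which is positive definite. The implicit function theorem gives $b_K'(0)=\Phi_{\theta\theta}-\Phi_{\theta u}^\T\Phi_{uu}^{-1}\Phi_{\theta u}$. This is \eqref{variance}.

\subsection{Proof of Theorem \ref{th-gauss}}

\emph{An exact identity.} Use \eqref{gauss} in setting $(-)$. Under $\gamma_\theta$, the vector $\mathbf e=[\xi]$ has independent exponential coordinates. Given $\xi$, the vector $\sqrt KY\xi$ has law $\CN(0,R(\mathbf e))$. The matrix form of \eqref{scalar} gives, for all $\theta\ge0$,
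\[
\EE\big[D^{-1}e^{-K\theta\beta_K}\big]=\EE\big[\det(\rho T(\mathbf e))\,e^{-K\theta y^*T(\mathbf e)y}\big],
\]
where $\mathbf e$ is independent of $y$. By uniqueness of Laplace transforms, for every Borel set $E\subset[0,\infty)$,
\begin{equation}\label{exact}
\mathcal M(E):=\EE\big[D^{-1}\mathbf 1_E(\beta_K)\big]=\EE\big[\det(\rho T(\mathbf e))\,\mathbf 1_E(y^*T(\mathbf e)y)\big].
\end{equation}

\emph{Evaluation of the right side.} Put $p_u(E)=\PP(y^*T(u)y\in E)$ and $E_\delta=\bigcup_{|s|\le\delta}e^sE$. We claim that, for fixed $\delta,M'>0$,
\begin{align}
\mathcal M(E)&\le e^{o(K)}\sup_ue^{-KU(u)}p_u(E_\delta)+e^{-KM'},\label{gup}\\
\mathcal M(E_\delta)&\ge e^{-KU(u)-o(K)}p_u(E)\qquad\text{whenever }U(u)\le M'.\label{glow}
\end{align}
We use two facts. First, if $\|R(u)-R(u')\|=o(1)$, then $T(u')$ lies between $(1-o(1))T(u)$ and $(1+o(1))T(u)$. Second, independent centered Hermitian $N\times N$ matrices $Z_j$ satisfy
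\begin{equation}\label{nck}
\EE\Big\|\sum_jZ_j\Big\|\le C\Big(\log(2N)\sum_j\EE\|Z_j\|^2\Big)^{1/2}.
\end{equation}
This follows from symmetrization and the bound for matrix Rademacher series in \cite[Chapter 4]{Tro}.

To prove \eqref{gup}, choose $C_1$ with $\PP(|\mathbf e|_1>C_1)\le e^{-KM'}$. Outside this event, $R(\mathbf e)$ is a convex combination of $0,C_1R_1,\ldots,C_1R_K$. Sample $\lceil\sqrt K\rceil$ terms as in Step 3. By \eqref{nck}, this convex hull is covered by $e^{o(K)}$ balls of radius $o(1)$ in spectral norm. Let $A$ be the event that $R(\mathbf e)$ lies in a given ball, and let $u=\EE[\mathbf e\,|\,A]$. Then $R(u)$ lies in the same ball, and $\PP(A)\le e^{-KH(u)}$ by Lemma \ref{lm-exp}. This gives \eqref{gup}.

To prove \eqref{glow}, let $\cL=\{k:u_k>\sqrt K\}$, so that $|\cL|\le C\sqrt K$. Put $\mathbf e_k'=u_k\mathbf e_k$ outside $\cL$, and $\mathbf e_k'=u_k+\mathbf e_k$ on $\cL$. By \eqref{nck}, $\|R(\mathbf e')-R(u)\|\to0$ in probability. The logarithm of the density of the law of $\mathbf e'$ with respect to that of $\mathbf e$, evaluated at $\mathbf e'$, is
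\[
\sum_{k\notin\cL}\big((u_k-1)\mathbf e_k-\log u_k\big)+\sum_{k\in\cL}u_k=KH(u)+o(K)
\]
in probability. This gives \eqref{glow}.

\emph{Removal of the determinant.} As a function of the underlying standard Gaussian variables, $\log D$ is $C$-Lipschitz. Hence $\PP(|\log D-\EE\log D|>\delta K)\le2e^{-c\delta^2K^2}$. With $E=[0,\infty)$, the bounds \eqref{gup} and \eqref{glow} give $\EE D^{-1}=e^{-KV+o(K)}$. Since $D\ge1$ and $\EE\log D=O(K)$, it follows that $\EE\log D=KV+o(K)$. Consequently $\PP(\beta_K\in E)$ and $e^{KV}\mathcal M(E)$ agree up to a factor $e^{o(K)}$ and a superexponentially small additive error.

\emph{The tails of $y^*T(u)y$.} The case $R_0=0$ is trivial. Otherwise this variable has the law of $K^{-1}\sum_n\mu_n\mathbf f_n$. Here the $\mu_n$ are the eigenvalues of $R_0T(u)$, and the $\mathbf f_n$ are independent exponential variables with mean one. Chernoff's bound and \eqref{gup} give the left inequalities in \eqref{main-} and \eqref{main+}.

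For the right inequalities, let $b'=b\mp\varepsilon$. We may assume $b'>0$, since $J_K^-(b')=\infty$ otherwise. Tilt by $\exp(\vartheta\sum\mu_n\mathbf f_n)$, where $\vartheta\in\RR$ is the optimal Chernoff parameter at level $b'$. It is zero if the mean already lies in the tail considered; otherwise the tilted mean is $b'$. Under the tilt, $\mathbf f_n$ is exponential with mean $x_n=(1-\vartheta\mu_n)^{-1}$. The Chernoff exponent is $H(x)$, and $\vartheta b'=K^{-1}\sum(x_n-1)$. So $\vartheta$ is bounded whenever this exponent is bounded.

A sum of independent exponential variables lies within a factor $1\pm\delta$ of its mean with probability at least $c(\delta)>0$. Indeed, a bounded number of terms have a mean larger than a fraction $\delta^2/8$ of the total. Constrain each of these within a factor $1\pm\delta/2$ of its mean, and apply Chebyshev's inequality to the others.

After moving $b'$ by a factor $1\pm\delta$, the tail probability is therefore at least $c(\delta)e^{-K(H(x)+C\delta)}$. Taking $\delta$ small and using \eqref{glow} completes the proof.

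\end{document}
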